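\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=2.5em,itemsep=5pt}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Gaussian inequalities for ferromagnets via log-monotonicity]{Gaussian and Khintchine-type inequalities for ferromagnets via log-monotonicity}
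\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent symmetric random variables, log-monotonicity of $r_k=k!\,\E[X^{2k}]/(2k)!$ yields sharp Khintchine-type inequalities at even exponents. We show that independence can be replaced by any ferromagnetic pair interaction, subject to an integrability condition. If every single-spin law has log-concave $(r_k)$, then the Lebowitz inequality and Newman's Gaussian inequality hold. If every $(r_k)$ is log-convex, they hold in reverse. The first hypothesis covers both the Lee--Yang laws and the Brydges--Fr\"ohlich--Spencer class. For even $p$ and sums with nonnegative coefficients, we deduce the sharp comparison of the $L_p$ and $L_2$ norms with the Gaussian constant, together with stability estimates. Such sums inherit log-convexity, and they inherit log-concavity when the spins are planar and rotation invariant. As an application, a nearest-neighbor ferromagnet on $\Z^d$ whose spin law has log-concave $(r_k)$ and tails lighter than every Gaussian has no spontaneous magnetization at its critical point if $d\geq3$, and has asymptotically Gaussian block spins there if $d\geq5$.
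\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword}
Let $S=\sum_xa_x\sigma_x$ be a weighted sum of symmetric random variables, and let $\gamma_p$ be the $L_p$ norm of a standard Gaussian. For independent random signs and even $p$, Khintchine's inequality takes the sharp form
\begin{align}
\norm{S}_p\leq\gamma_p\norm{S}_2.\label{eq:K}
\end{align}
For other independent summands there is a simple sufficient condition.

\begin{definition}
Let $\mu$ be a finite symmetric measure on $\R$ which has all moments and is not concentrated at $0$. For $k\geq0$, set
\begin{align*}
r_k(\mu)=\frac{k!}{(2k)!}\int s^{2k}\,d\mu(s).
\end{align*}
We write $r_k(X)$ when $\mu$ is the law of $X$.
\end{definition}

Laws with log-concave $(r_k)$ are the \emph{ultra sub-Gaussian} laws of Nayar and Oleszkiewicz \cite{NO}, who proved that they are closed under convolution and satisfy \eqref{eq:K}. Ch\'avez and Sheng \cite{CS} showed that log-convexity reverses \eqref{eq:K}, and they obtained stability estimates in both cases. These arguments rely on independence. However, Newman \cite{NewmanLY} found that \eqref{eq:K} also holds for some strongly dependent variables of the following kind.

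\begin{definition}\label{def:Ferro}
Let $\Lambda$ be a finite set, $(\mu_x)_{x\in\Lambda}$ measures as above, and $J_{xy}=J_{yx}\geq0$ with $J_{xx}=0$. Assume that for some $\delta>0$,
\begin{align}
\int\exp\Big(\sum_{\{x,y\}}J_{xy}|\sigma_x\sigma_y|+\delta\sum_x|\sigma_x|^2\Big)\prod_xd\mu_x(\sigma_x)<\infty.\label{eq:Int}
\end{align}
The associated \emph{ferromagnet} is the probability measure on $\R^\Lambda$ proportional to
\begin{align*}
\exp\Big(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y\Big)\prod_xd\mu_x(\sigma_x).
\end{align*}
Its expectation is denoted $\av{\cdot}$. We say it is of \emph{concave type} if every sequence $(r_k(\mu_x))_k$ is log-concave, and of \emph{convex type} if every such sequence is log-convex.
\end{definition}

For Rademacher spins and $a_x\geq0$, inequality \eqref{eq:K} is the summed form of Newman's \emph{Gaussian inequality} \cite{NewmanG},
\begin{align}
\av{\sigma_{x_1}\cdots\sigma_{x_{2q}}}\leq\sum_{j=2}^{2q}\av{\sigma_{x_1}\sigma_{x_j}}\Big\langle\prod_{i\neq1,j}\sigma_{x_i}\Big\rangle.\label{eq:G}
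\end{align}
The case $q=2$ is the \emph{Lebowitz inequality} \cite{Leb74}. These inequalities are basic tools in the rigorous theory of critical phenomena \cite{FFS}. They fail for general symmetric spins, and the known sufficient conditions come from different methods. Figure \ref{fig:Table} lists the principal ones; see \cite{EHL} for recent related work.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Single-spin law & Inequality & Source\\
\hline
Rademacher, Griffiths--Simon class & \eqref{eq:G} & \cite{Leb74,NewmanG}\\
$e^{-P(s)}ds$, $P'$ convex on $[0,\infty)$ & \eqref{eq:G} for $q=2$ & \cite{EMN}\\
$3$-point law with $\mathbb{P}(X=0)\leq\frac23$ & \eqref{eq:G} for $q=2$ & \cite{EMN}\\
$e^{-Q(s^2)}ds$, $Q$ convex & \eqref{eq:G} & \cite{BFS,BFSokal}\\
Type $\mathscr{L}$ (Lee--Yang) & \eqref{eq:K} for $a_x\geq0$ & \cite{HNT,NewmanLY}\\
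\hline
\end{tabular}
\caption{Classical conditions for Gaussian comparison in ferromagnets.}
\label{fig:Table}
\end{figure}

\subsection{The Gaussian inequality}
Every law in Figure \ref{fig:Table} has log-concave $(r_k)$; see Section \ref{sec:Examples}. Our main theorem says that this property alone is enough.

\begin{theorem}\label{thm:Gauss}
Let $q\geq2$, and let $x_1,\ldots,x_{2q}\in\Lambda$ be sites, not necessarily distinct.
\begin{enumerate}
\item In every ferromagnet of concave type, \eqref{eq:G} holds.
\item In every ferromagnet of convex type, the reverse of \eqref{eq:G} holds.
\end{enumerate}
\end{theorem}

Thus a condition on the moments of single spins controls all graphs and all coupling strengths allowed by \eqref{eq:Int}. It requires no density, no information on zeros and no approximation by Ising spins, and it covers laws for which the GHS inequality fails. Remark \ref{rem:Exact} gives a sense in which it is exact.

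\subsection{Gaussian stability}
Given $S=\sum_xa_x\sigma_x$, define
\begin{align*}
\kappa_x=\big|3\av{\sigma_x^2}^2-\av{\sigma_x^4}\big|,\qquad b_x=\av{\sigma_xS},\qquad w_x=b_x\Big(a_x+\sum_yJ_{xy}b_y\Big).
\end{align*}

\begin{theorem}\label{thm:Stable}
Suppose $p=2q$ for an integer $q\geq2$, and $a_x\geq0$ for all $x$.
\begin{enumerate}
\item In every ferromagnet of concave type,
\begin{align*}
\tfrac13\norm{S}_2^{p-4}\sum_x\kappa_xa_x^4\leq\norm{S}_2^p-\gamma_p^{-p}\norm{S}_p^p\leq q(q-1)\norm{S}_2^{p-4}\sum_xw_x^2.
\end{align*}
\item In every ferromagnet of convex type,
\begin{align*}
\gamma_p^{-p}\norm{S}_p^p-\norm{S}_2^p\geq\tfrac13\norm{S}_2^{p-4}\sum_x\kappa_xa_x^4.
\end{align*}
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:K} holds in case (a) and is reversed in case (b). The central limit theorem shows that $\gamma_p$ is optimal already for $J=0$. For iid spins, the left inequality in (a) is the bound with defect $\sum_xa_x^4$ obtained in \cite{CS}. For independent signs, Gao and Qian \cite{GQ} have since found the best constant in that bound. The right inequality in (a) is a tree diagram bound in the sense of Aizenman \cite{Aiz} and Fr\"ohlich \cite{Fro}.

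\subsection{Comparing all even moments}
One may ask whether $S$ inherits log-monotonicity itself, just as it inherits the Lee--Yang property. We prove this in two cases. A \emph{planar ferromagnet} is defined as in Definition \ref{def:Ferro}, with rotation invariant measures $\mu_x$ on $\mathbb{C}$ and with $\re(\sigma_x\overline{\sigma_y})$ in place of $\sigma_x\sigma_y$ in the weight. For rotation invariant $X$ we have $r_k(\re X)=4^{-k}\E|X|^{2k}/k!$.

\begin{theorem}\label{thm:Closure}
Let $S=\sum_xa_x\sigma_x$, where the $a_x\geq0$ are not all zero. Let $p\geq p'\geq2$ be even integers.
\begin{enumerate}
\item In a ferromagnet of convex type, $(r_k(S))$ is log-convex. Hence
$\norm{S}_p\geq(\gamma_p/\gamma_{p'})\norm{S}_{p'}$.
\item In a planar ferromagnet for which every sequence $\frac1{k!}\int|s|^{2k}d\mu_x$ is log-concave, the sequence $\frac1{k!}\av{|S|^{2k}}$ is log-concave. Hence
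\begin{align*}
\norm{S}_p\leq\frac{((p/2)!)^{1/p}}{((p'/2)!)^{1/p'}}\norm{S}_{p'}.
\end{align*}
\end{enumerate}
\end{theorem}

Both constants are again optimal for $J=0$, where (b) is due to \cite{NO}. We have not proved the analogue of (b) for real spins; see Conjecture \ref{con:Real}.

\subsection{Critical lattice models}
Fix a probability law $\mu$. On a cube in $\Z^d$, take $\mu_x=\mu$, put $J_{xy}=\beta$ for nearest neighbors and $J_{xy}=0$ otherwise, and multiply the weight by $\exp(h\sum_x\sigma_x)$ with $h\geq0$. Let $\av{\cdot}_{\beta,h}$ be the limit as the cube increases to $\Z^d$. The spontaneous magnetization and the critical point are
\begin{align*}
m^*(\beta)=\lim_{h\downarrow0}\av{\sigma_0}_{\beta,h},\qquad\beta_c=\inf\{\beta:m^*(\beta)>0\}.
\end{align*}
We write $\norm{\nabla a}_2^2$ for the sum of $(a_x-a_y)^2$ over the edges of $\Z^d$.

\begin{theorem}\label{thm:Lattice}
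Suppose $(r_k(\mu))$ is log-concave and $\int e^{cs^2}d\mu(s)<\infty$ for every $c$.
\begin{enumerate}
\item If $d\geq3$, then $m^*(\beta_c)=0$.
\item If $d\geq5$, there is $C=C(\mu,d)$ with the following property. For all $\beta\in[\beta_c/2,\beta_c]$, all even $p\geq4$ and all nonzero finitely supported $a\geq0$, the norms under $\av{\cdot}_{\beta,0}$ satisfy
\begin{align*}
0\leq1-\frac{\norm{S}_p^p}{\gamma_p^p\norm{S}_2^p}\leq Cp^2\Big(\frac{\norm{\nabla a}_2}{\norm{a}_2}\Big)^{1/6}.
\end{align*}
In particular, the sum of the spins in a large cube, divided by its standard deviation, is asymptotically Gaussian at $\beta_c$.
\end{enumerate}
\end{theorem}

Part (a) was proved for the Ising model in \cite{ADS}, for the $\varphi^4$ model in \cite{GPPS}, and for $3$-point laws with $\mathbb{P}(X=0)\leq\frac12$ in \cite{GKP}. Those proofs rest on random currents for Ising spins, which ours does not use. Gaussian limits for $d\geq5$ were established for the Griffiths--Simon class in \cite{Aiz}, and by the random walk method for the fourth class of Figure \ref{fig:Table}; see \cite{FFS,Fro}.

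\subsection{Outline of the paper}
Section \ref{sec:Zero} contains the main new step: two-point functions change monotonically when one spin law is replaced by its zero-bias transform. Comparisons between spin laws go back to Wells; see \cite{MSW}. His criterion asks for a sign condition on a doubly infinite family of mixed moments. We show that for two-point functions one differential inequality suffices, and that log-monotonicity implies it. Section \ref{sec:Examples} discusses examples. In Section \ref{sec:Gauss} we combine the comparison with a form of the random walk expansion of Brydges, Fr\"ohlich and Spencer \cite{BFS} to prove Theorem \ref{thm:Gauss}. Sections \ref{sec:Stable}, \ref{sec:Closure} and \ref{sec:Lattice} prove the remaining theorems, and Section \ref{sec:Closing} poses two problems.

\section{The zero-bias comparison}\label{sec:Zero}

A \emph{field} is an extra factor $\exp(h\sum_x\sigma_x)$ in the weight, with $h\geq0$. It can be removed by adding a Rademacher \emph{ghost spin} $\sigma_g$ with $J_{gx}=h$, since $(\sigma_g\sigma_x)_x$ then has the law of the system with the field. Adding a ghost preserves concave type.

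We use two classical facts, valid for every ferromagnet with or without a field \cite{FFS,Ginibre,Sylvester}. The \emph{Griffiths inequalities} say that monomials in the spins have nonnegative means and covariances. Their means are therefore nondecreasing in $J$ and $h$. The \emph{FKG inequality} says that coordinatewise nondecreasing square-integrable functions have nonnegative covariance.

\subsection{One spin}
The (unnormalized) \emph{zero-bias transform} \cite{GR} of $\mu$ is the symmetric measure $\mu^*$ with density $s\mapsto\int_{(|s|,\infty)}t\,d\mu(t)$. By Fubini's theorem,
\begin{align}
\int sf(s)\,d\mu(s)=\int f'(s)\,d\mu^*(s)\label{eq:Stein}
\end{align}
for $f\in C^1$ whenever both integrals converge absolutely. Taking $f(s)=s^{2k+1}$ gives
\begin{align}
r_k(\mu^*)=2r_{k+1}(\mu),\label{eq:Shift}
\end{align}
so the transform preserves log-concavity and log-convexity of $(r_k)$. It also preserves \eqref{eq:Int}, with a smaller $\delta$, because $\int f\,d\mu^*\leq\int s^2f\,d\mu$ when $f\geq0$ is a nondecreasing function of $|s|$.

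Let $M(t)=\int e^{ts}d\mu(s)$ and $M_*(t)=\int e^{ts}d\mu^*(s)$. Under \eqref{eq:Int}, these are even entire functions. Define
\begin{align*}
W(t,t')=M(t)M_*(t')-M_*(t)M(t'),\qquad I(u,v)=W(u+v,u-v).
\end{align*}
Subscripts on $I$ denote partial derivatives.

\begin{lemma}\label{lem:One}
If $(r_k)$ is log-concave, then $I_{uv}\geq0$ on $\R^2$, with strict inequality almost everywhere unless $\mu$ is Gaussian. If $(r_k)$ is log-convex, then $I_{uv}\leq0$.
\end{lemma}

\begin{proof}
Put $\rho_k=r_{k+1}/r_k$ and $\lambda_k=(2k+1)\rho_k$. Since $2\lambda_k=\int s^{2k+2}d\mu/\int s^{2k}d\mu$, Cauchy--Schwarz shows that $(\lambda_k)$ is nondecreasing. The coefficients of $t^{2k}/k!$ in $M$, $M_*$, $M''$ and $M_*''$ are, respectively,
\begin{align*}
r_k,\qquad2r_{k+1},\qquad2(2k+1)r_{k+1},\qquad4(2k+1)r_{k+2}.
\end{align*}
With $t=u+v$ and $t'=u-v$, it follows that
\begin{align*}
I_{uv}=(\partial_t^2-\partial_{t'}^2)W=4\sum_{j,k\geq0}r_jr_kc_{jk}\frac{t^{2j}(t')^{2k}}{j!\,k!},
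\end{align*}
in which
\begin{align*}
c_{jk}&=\lambda_j(\rho_k-\rho_{j+1})+\lambda_k(\rho_j-\rho_{k+1})\\
&=(\rho_j-\rho_k)(\lambda_k-\lambda_j)+\lambda_j(\rho_j-\rho_{j+1})+\lambda_k(\rho_k-\rho_{k+1}).
\end{align*}
All three terms are nonnegative if $(\rho_k)$ is nonincreasing, and nonpositive if it is nondecreasing. If $\mu$ is not Gaussian, then $(\rho_k)$ is not constant, so some $c_{jj}$ is nonzero.
\end{proof}

\subsection{Two copies}
The following device is classical \cite{Ginibre,Sylvester}; see also \cite[Section 4.5]{GKPPS}. Let $\sigma$ and $\sigma'$ be independent samples of one ferromagnet, with fields $h\geq h'\geq0$. Put $\xi=\frac12(\sigma+\sigma')$ and $\eta=\frac12(\sigma-\sigma')$, and let $\mathcal{A}$ be the $\sigma$-algebra generated by all $|\xi_x|$ and $|\eta_x|$.

\begin{lemma}\label{lem:Two}
Given $\mathcal{A}$, the vectors $\xi$ and $\eta$ are independent ferromagnets with spin values $\pm|\xi_x|$ and $\pm|\eta_x|$, couplings $2J$, and fields $h+h'$ and $h-h'$. Here sites with spin value $0$ are allowed.
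\end{lemma}

\begin{proof}
The measure $\mu_x\otimes\mu_x$ is invariant under exchanging its coordinates and under negating both. It is therefore invariant under separate sign changes of $\xi_x$ and $\eta_x$. Moreover,
\begin{align*}
\sigma_x\sigma_y+\sigma_x'\sigma_y'=2\xi_x\xi_y+2\eta_x\eta_y,\qquad h\sigma_x+h'\sigma_x'=(h+h')\xi_x+(h-h')\eta_x,
\end{align*}
so the weight factorizes as claimed.
\end{proof}

The next theorem places no log-monotonicity assumption on sites other than $z$.

\begin{theorem}\label{thm:Compare}
Fix a site $z$ of a ferromagnet without field, and let $\av{\cdot}^*$ be obtained by replacing $\mu_z$ with $\mu_z^*$. Let $x,y\in\Lambda$.
\begin{enumerate}
\item If $(r_k(\mu_z))$ is log-concave, then $\av{\sigma_x\sigma_y}^*\leq\av{\sigma_x\sigma_y}$.
\item If $(r_k(\mu_z))$ is log-convex, then $\av{\sigma_x\sigma_y}^*\geq\av{\sigma_x\sigma_y}$.
\end{enumerate}
\end{theorem}

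\subsection{Proof of Theorem \ref{thm:Compare}}
Form $M,M_*,W,I$ from $\mu_z$. Let $\E$ denote expectation for two independent copies $\sigma,\sigma'$ of the ferromagnet on $\Lambda\setminus\{z\}$, and set
\begin{align*}
U=\sum_yJ_{zy}\xi_y,\qquad V=\sum_yJ_{zy}\eta_y,\qquad A=U+V,\qquad A'=U-V.
\end{align*}
For $x,y\neq z$, integrating out $\sigma_z$ gives
\begin{align*}
\av{\sigma_x\sigma_y}=\frac{\E[\sigma_x\sigma_yM(A)]}{\E M(A)},\qquad\av{\sigma_x\sigma_y}^*=\frac{\E[\sigma_x'\sigma_y'M_*(A')]}{\E M_*(A')}.
\end{align*}
If $x$ or $y$ equals $z$, then each factor $\sigma_z$ becomes a derivative of $M$ or $M_*$ in the numerator. Put the two fractions over a common denominator and symmetrize in $\sigma,\sigma'$. We find that $\av{\sigma_x\sigma_y}-\av{\sigma_x\sigma_y}^*$ is a positive multiple of
\begin{align*}
\E[(\sigma_x\sigma_y-\sigma_x'\sigma_y')W]&=2\E[(\xi_x\eta_y+\eta_x\xi_y)I]&&\text{if }x,y\neq z,\\
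\E[(\sigma_x\partial_t-\sigma_x'\partial_{t'})W]&=\E[\xi_xI_v+\eta_xI_u]&&\text{if }x\neq y=z,\\
\E[(\partial_t^2-\partial_{t'}^2)W]&=\E[I_{uv}]&&\text{if }x=y=z.
\end{align*}
The functions on the left are evaluated at $(A,A')$ and those on the right at $(U,V)$. All terms are integrable by \eqref{eq:Int}.

In case (a), Lemma \ref{lem:One} gives $I_{uv}\geq0$, which settles the third line. For the other two, condition on $\mathcal{A}$ and apply Lemma \ref{lem:Two}. For fixed $v$, both $\xi_x$ and $I_v(U,v)$ are nondecreasing functions of $\xi$, and $\E[\xi_x\mid\mathcal{A}]=0$. The FKG inequality yields
\begin{align}
\E[\xi_xI_v(U,v)\mid\mathcal{A}]\geq0\qquad\text{for every }v\in\R.\label{eq:FKG}
\end{align}
Conditional independence now gives $\E[\xi_xI_v]\geq0$. Likewise $\E[\eta_xI_u]\geq0$, which settles the second line. Finally, \eqref{eq:FKG} says that the finite sum $\chi(v)=\E[\xi_xI(U,v)\mid\mathcal{A}]$ is nondecreasing in $v$. Applying the FKG inequality to $\eta$, we get
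\begin{align*}
\E[\xi_x\eta_yI(U,V)\mid\mathcal{A}]=\E[\eta_y\chi(V)\mid\mathcal{A}]\geq0.
\end{align*}
The same holds with $x$ and $y$ exchanged, which settles the first line. For (b), apply the argument to $-I$.\qed

\section{Log-monotone examples}\label{sec:Examples}

\subsection{Log-concave examples}
Type-$\mathscr{L}$ laws have log-concave $(r_k)$ by \cite[Theorem 7]{HNT}, and they include the Griffiths--Simon class. If $d\mu=e^{-Q(s^2)}ds$ with $Q$ convex, then
\begin{align*}
r_k=\frac{\sqrt\pi}{4^k\Gamma(k+\frac12)}\int_0^\infty t^{k-\frac12}e^{-Q(t)}\,dt.
\end{align*}
This sequence is log-concave by the classical moment inequality for log-concave functions; compare \cite{NO}. The second row of Figure \ref{fig:Table} is a special case, since $P'(s)/s$ is nondecreasing when $P$ is even and $C^1$ with $P'$ convex on $[0,\infty)$.

If $X$ takes the values $0,\pm1$, then $\rho_0=\frac12\mathbb{P}(X\neq0)$ and $\rho_k=\frac1{4k+2}$ for $k\geq1$. Hence $(r_k)$ is log-concave exactly when $\mathbb{P}(X=0)\leq\frac23$. Beyond that value, the Lebowitz inequality fails even for one spin.

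Further examples arise by taking convolutions \cite{NO} and zero-bias transforms of all these laws.

To see that the GHS inequality can fail, consider the density proportional to $(s^2-1)^2e^{-s^2/2}$. It is of type $\mathscr{L}$, since $M(t)=(1+2t^2+\frac12t^4)e^{t^2/2}$. The function $(\log M)''$ tends to $1$ from below, whereas the GHS inequality would make it nonincreasing on $[0,\infty)$. The density is also not of the form $e^{-Q(s^2)}$ with $Q$ convex. Thus neither \cite{EMN} nor \cite{BFS} applies to it.

\subsection{Log-convex examples}
Gaussian mixtures have log-convex $(r_k)$ \cite[Section 4]{CS}. If the mixing variable is bounded, then \eqref{eq:Int} holds for all sufficiently small $J$.

\begin{remark}\label{rem:Exact}
By \eqref{eq:Shift}, the one-spin Lebowitz inequality for the $k$-fold zero-bias transform of $\mu$ reads $r_{k+1}^2\geq r_kr_{k+2}$. Together with Theorem \ref{thm:Gauss}, this identifies the ultra sub-Gaussian laws as the \emph{largest} class that is closed under the zero-bias transform and whose ferromagnets all satisfy the Lebowitz inequality.
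\end{remark}

\section{Proof of Theorem \ref{thm:Gauss}}\label{sec:Gauss}

For $\ell\in\Z_{\geq0}^\Lambda$, let $\mu_x^{(\ell_x)}$ be the $\ell_x$-fold zero-bias transform of $\mu_x$. For a polynomial $F$, define a function of $\ell$ by
\begin{align*}
[F](\ell)=\int F(\sigma)\exp\Big(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+h\sum_x\sigma_x\Big)\prod_xd\mu_x^{(\ell_x)}(\sigma_x),
\end{align*}
and put $Z=[1]$. The field $h\geq0$ will be needed only in Section \ref{sec:Lattice}.

A \emph{walk} $\omega:x\to y$ is a sequence $x=\omega_0,\ldots,\omega_n=y$ with $n\geq0$. Its weight is $J^\omega=\prod_iJ_{\omega_{i-1}\omega_i}$, and its vector of visits is $n^\omega=\sum_{i=0}^n\one_{\omega_i}$. For $f\geq0$, set
\begin{align*}
(T_{xy}f)(\ell)=\sum_{\omega:x\to y}J^\omega f(\ell+n^\omega).
\end{align*}
These operators are nonnegative combinations of shifts. Hence they commute and preserve inequalities.

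\begin{lemma}\label{lem:Walk}
If the polynomial $F$ has nonnegative coefficients, then
\begin{align*}
[\sigma_xF]=\sum_yT_{xy}[\partial_yF+hF].
\end{align*}
\end{lemma}

\begin{proof}
Applying \eqref{eq:Stein} in the variable $\sigma_x$ gives
\begin{align*}
[\sigma_xF](\ell)=[\partial_xF+hF](\ell+\one_x)+\sum_yJ_{xy}[\sigma_yF](\ell+\one_x).
\end{align*}
After $N$ iterations, we have the contribution of the walks of length less than $N$, plus a remainder. By symmetry of the measures and \eqref{eq:Int}, every term is a convergent power series in $J$ with nonnegative coefficients. The remainder contains only terms of degree at least $N$. It is therefore bounded by a tail of the series for $[\sigma_xF](\ell)$, and so tends to zero.
\end{proof}

\subsection{Proof of (a)}
Take $h=0$. By \eqref{eq:Shift}, Theorem \ref{thm:Compare} can be applied repeatedly. It shows that $[\sigma_x\sigma_y]/Z$ is nonincreasing in each coordinate of $\ell$. Lemma \ref{lem:Walk} then gives, at every $\ell$,
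\begin{align}
T_{xy}Z=[\sigma_x\sigma_y]\leq\av{\sigma_x\sigma_y}Z.\label{eq:Key}
\end{align}
For a pairing $\pi$ of a set of indices, write $T_\pi=\prod_{\{i,j\}\in\pi}T_{x_ix_j}$. Lemma \ref{lem:Walk} and induction yield
\begin{align}
[\sigma_{x_1}\cdots\sigma_{x_{2q}}]=\sum_\pi T_\pi Z,\label{eq:Pair}
\end{align}
in which $\pi$ runs over the pairings of $\{1,\ldots,2q\}$. Sort them by the partner $j$ of $1$, and let $\pi'$ run over the pairings of the remaining indices. Then
\begin{align*}
[\sigma_{x_1}\cdots\sigma_{x_{2q}}]=\sum_{j=2}^{2q}\sum_{\pi'}T_{\pi'}T_{x_1x_j}Z
\leq\sum_{j=2}^{2q}\av{\sigma_{x_1}\sigma_{x_j}}\sum_{\pi'}T_{\pi'}Z.
\end{align*}
By \eqref{eq:Pair}, the last inner sum is $[\prod_{i\neq1,j}\sigma_{x_i}]$. Evaluate at $\ell=0$ and divide by $Z(0)$.

\subsection{Proof of (b)}
Now $[\sigma_x\sigma_y]/Z$ is nondecreasing in $\ell$. This reverses \eqref{eq:Key}, and with it the only inequality in the preceding argument.\qed

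\section{Proof of Theorem \ref{thm:Stable}}\label{sec:Stable}

Put $T=\sum_{x,y}a_xa_yT_{xy}$ and $g=TZ/Z=[S^2]/Z$. By \eqref{eq:Pair},
\begin{align}
u_k:=\frac{\av{S^{2k}}}{(2k-1)!!}=\frac{T^kZ(0)}{Z(0)}.\label{eq:uk}
\end{align}
In particular, $u_1=g(0)=\norm{S}_2^2$ and $u_q=\gamma_p^{-p}\norm{S}_p^p$.

\begin{lemma}\label{lem:Cut}
In a ferromagnet of concave type, $g(0)-g(\ell)\leq2\sum_{z:\ell_z>0}w_z$.
\end{lemma}

\begin{proof}
Let $D=\{z:\ell_z>0\}$. Multiply the coefficients $a_z$ with $z\in D$, and all couplings that meet $D$, by $t\in[0,1]$. Let $\phi(t)=\av{S_t^2}_t$ be the resulting second moment, computed with the original spin laws. Then $\phi(1)=g(0)$. The value $\phi(0)$ does not depend on the spin laws on $D$, so the Griffiths inequalities give $\phi(0)\leq g(\ell)$. Moreover,
\begin{align*}
\phi'(t)=2\sum_{z\in D}a_z\av{\sigma_zS_t}_t+\sum_{\{y,z\}\cap D\neq\emptyset}J_{yz}\Cov_t(\sigma_y\sigma_z,S_t^2).
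\end{align*}
We have $0\leq\av{\sigma_zS_t}_t\leq b_z$ by Griffiths. Theorem \ref{thm:Gauss} with $q=2$ then bounds the covariance by $2b_yb_z$. Thus $\phi'(t)\leq2\sum_{z\in D}w_z$.
\end{proof}

\subsection{Proof of (a)}
Multiplying \eqref{eq:G} by $\prod_ia_{x_i}$ and summing gives $u_{k+1}\leq u_1u_k$. Hence $u_1^q-u_q\geq u_1^{q-2}(u_1^2-u_2)$. Now $3(u_1^2-u_2)$ is a sum over quadruples of sites, and each term is nonnegative by the Lebowitz inequality. Keeping only the quadruples $(x,x,x,x)$ gives $3(u_1^2-u_2)\geq\sum_x\kappa_xa_x^4$. This proves the left inequality.

For the right inequality, let $T^{[z]}$ be the part of $T$ coming from walks that visit $z$. Cut such a walk at its first visit to $z$. The walk either ends there, or it steps to some $y$ and continues. Two applications of \eqref{eq:Key} give
\begin{align*}
T^{[z]}Z\leq\Big(\sum_xa_xT_{xz}\Big)\Big(a_z+\sum_{y,x'}J_{zy}a_{x'}T_{yx'}\Big)Z\leq w_zZ.
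\end{align*}
If $k$ walks together visit $z$, then at least one of them does. Since $TZ\leq u_1Z$, Lemma \ref{lem:Cut} implies, for $k\geq1$,
\begin{align*}
u_1u_k-u_{k+1}=\frac{T^k\big((g(0)-g)Z\big)(0)}{Z(0)}
\leq2k\sum_zw_z\frac{T^{[z]}T^{k-1}Z(0)}{Z(0)}\leq2ku_1^{k-1}\sum_zw_z^2.
\end{align*}
Multiply by $u_1^{q-1-k}$ and sum over $1\leq k\leq q-1$.

\subsection{Proof of (b)}
Theorem \ref{thm:Gauss}(b) gives $u_{k+1}\geq u_1u_k$ and $3(u_2-u_1^2)\geq\sum_x\kappa_xa_x^4$ in the same way. Hence $u_q-u_1^q\geq\frac13u_1^{q-2}\sum_x\kappa_xa_x^4$.\qed

\section{Proof of Theorem \ref{thm:Closure}}\label{sec:Closure}

If a positive sequence with $u_0=1$ is log-convex, then $u_k^{1/k}$ is nondecreasing. If it is log-concave, then $u_k^{1/k}$ is nonincreasing. So it suffices to prove the two assertions about log-monotonicity.

\subsection{Proof of (a)}
The function $g$ is nondecreasing in $\ell$, so $T^2Z=T(gZ)\geq g\,TZ=g^2Z$. Cauchy--Schwarz gives
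\begin{align*}
(T^kZ)^2=\big(T^{k-1}(gZ)\big)^2\leq T^{k-1}Z\cdot T^{k-1}(g^2Z)\leq T^{k-1}Z\cdot T^{k+1}Z.
\end{align*}
By \eqref{eq:uk}, the sequence $u_k=2^kr_k(S)$ is log-convex.

\subsection{Proof of (b)}
We follow the pattern of the Lieb--Sokal proof of the Lee--Yang theorem \cite{LS}, with Lorentzian polynomials in place of zero-free ones. We need these facts from Br\"and\'en and Huh \cite[Sections 2 and 3]{BH}.
\begin{itemize}
\item The form $\sum_{k=0}^D\binom Dkc_ks^kt^{D-k}$ is Lorentzian if and only if $(c_k)$ is nonnegative and log-concave with no internal zeros.
\item Lorentzian polynomials are closed under products, nonnegative linear substitutions, and derivatives in nonnegative directions.
\item They are closed under polarization, which replaces $s^k$ by $e_k(z_1,\ldots,z_D)/\binom Dk$. Here $e_k$ is the elementary symmetric polynomial.
\end{itemize}

By continuity, assume all $a_x>0$. Fix $N$ and put $D=N|\Lambda|$. Give each site its own variables $z_1,\ldots,z_D,z_1',\ldots,z_D'$. By rotation invariance,
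\begin{align*}
f_x:=\int\prod_{i=1}^D(1+z_i\sigma_x)(z_i'+\overline{\sigma_x})\,d\mu_x=\sum_{k=0}^D\Big(\int|\sigma_x|^{2k}d\mu_x\Big)e_k(z)e_{D-k}(z').
\end{align*}
This is the polarization of the bivariate form with
\begin{align*}
c_k=\binom Dk\int|\sigma_x|^{2k}d\mu_x=\frac{D!}{(D-k)!}\cdot\frac1{k!}\int|\sigma_x|^{2k}d\mu_x.
\end{align*}
Both factors are positive and log-concave in $k$. Hence $\prod_xf_x$ is Lorentzian.

For each ordered pair $x\neq y$, match $N$ variables $z$ of $x$ with $N$ variables $z'$ of $y$, using no variable twice. For each matched pair, apply $\frac{J_{xy}}{2N}\partial_z+\partial_{z'}$ and set $z=z'=0$. This turns the factor $(1+z\sigma_x)(z'+\overline{\sigma_y})$ into $1+\frac{J_{xy}}{2N}\sigma_x\overline{\sigma_y}$. At each site $x$, there remain $N$ variables of each kind. Set them equal to $z=a_xs/N$ and $z'=Nt/a_x$. Up to a positive constant, we obtain the Lorentzian form
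\begin{align*}
\int\prod_x\Big(1+\frac{sa_x\sigma_x}N\Big)^N\Big(t+\frac{a_x\overline{\sigma_x}}N\Big)^N\prod_{x\neq y}\Big(1+\frac{J_{xy}\sigma_x\overline{\sigma_y}}{2N}\Big)^N\prod_xd\mu_x
\end{align*}
of degree $D$. Let $d_k^{(N)}$ be its coefficient of $s^kt^{D-k}$. Then $d_k^{(N)}/\binom Dk$ is log-concave, and therefore so is $k!\,d_k^{(N)}$. By \eqref{eq:Int} and dominated convergence, $d_k^{(N)}\to Z\av{|S|^{2k}}/(k!)^2$ as $N\to\infty$, where $Z$ is the normalizing constant. Log-concavity passes to the limit.\qed

\section{Proof of Theorem \ref{thm:Lattice}}\label{sec:Lattice}

Let $\mathbf{e}_1,\ldots,\mathbf{e}_d$ be the unit vectors, and put
\begin{align*}
m(\beta,h)=\av{\sigma_0}_{\beta,h},\qquad E(\beta,h)=\sum_{i=1}^d\av{\sigma_0\sigma_{\mathbf{e}_i}}_{\beta,h},\qquad G_\beta(x)=\av{\sigma_0\sigma_x}_{\beta,0}.
\end{align*}
The following facts are standard for $d\geq3$ under our tail assumption, and do not involve log-concavity \cite{FFS,FSS,LP}.
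\begin{itemize}
\item The finite-volume states converge weakly and in all moments. The limit is translation invariant, and its moments are finite and left-continuous in $\beta$. Also $0<\beta_c<\infty$.
\item The pressure $\psi(\beta,h)=\lim|\Lambda|^{-1}\log Z(0)$ is finite and convex, and $(E,m)$ is a subgradient of $\psi$ at each point.
\item For $0<\beta\leq\beta_c$, the \emph{infrared bound} holds: $G_\beta$ has a spectral density on $[-\pi,\pi]^d$ satisfying $0\leq\widehat G_\beta(k)\leq C_d/(\beta|k|^2)$.
\end{itemize}
The infrared bound is proved on tori in \cite{FSS}. It transfers to our state by uniqueness of the Gibbs state for $\beta<\beta_c$, and by left-continuity at $\beta_c$. The Riemann--Lebesgue lemma then gives
\begin{align}
G_{\beta_c}(x)\to0\qquad\text{as }|x|\to\infty.\label{eq:Decay}
\end{align}

In a finite cube, write $Z_h$ for the function $Z$ of Section \ref{sec:Gauss} at field $h$. Define
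\begin{align*}
\zeta_h(\ell)=\frac{Z_h(\ell)}{Z_h(0)},\qquad\Gamma_h(x,y)=\sum_{\omega:x\to y}J^\omega\zeta_h(n^\omega).
\end{align*}

\begin{lemma}\label{lem:Field}
For $h\geq h'\geq0$, the ratio $\zeta_h/\zeta_{h'}$ is nonincreasing in $\ell$, and hence at most $1$. Moreover, in the finite cube,
\begin{align*}
\av{\sigma_x}_h=h\sum_y\Gamma_h(x,y),\qquad0\leq\Cov_h(\sigma_x,\sigma_y)\leq\Gamma_h(x,y)\leq G_\beta(x-y).
\end{align*}
\end{lemma}

\begin{proof}
Theorem \ref{thm:Compare}, applied with a ghost spin, shows that $[\sigma_y]/Z_h$ is nonincreasing in $\ell$. The same is then true of $\partial_h\log Z_h$, and integrating in $h$ gives the first claim. In particular, $\Gamma_h(x,y)\leq\Gamma_0(x,y)\leq G_\beta(x-y)$. Lemma \ref{lem:Walk} with $F=1$ gives the formula for $\av{\sigma_x}_h$. With $F=\sigma_y$, it gives
\begin{align*}
[\sigma_x\sigma_y]=T_{xy}Z_h+h\sum_{y'}T_{xy'}[\sigma_y]\leq T_{xy}Z_h+\av{\sigma_y}_h[\sigma_x].
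\end{align*}
At $\ell=0$, this is the upper bound on the covariance.
\end{proof}

Let $\tau=M_*/M$. This function is smooth, even and positive. It is nonincreasing on $[0,\infty)$, because it is the average of $2\rho_k$ with weights proportional to $r_kt^{2k}/k!$. Since $t\tau(t)=(\log M)'(t)$ is nondecreasing, we have $|\tau'(t)|\leq\tau(0)/|t|$. Thus $\tau$ is bounded and Lipschitz.

Write $A_z=h+\beta\sum_{y\sim z}\sigma_y$ and $\bar\tau(\beta,h)=\av{\tau(A_0)}_{\beta,h}$. If no two points of a set $D$ are adjacent, then integrating out the spins in $D$ gives
\begin{align}
\zeta_h(\one_D)=\Big\langle\prod_{z\in D}\tau(A_z)\Big\rangle_h.\label{eq:Product}
\end{align}
By Lemma \ref{lem:Field}, $\bar\tau$ is therefore nonincreasing in $h$.

\begin{lemma}\label{lem:Energy}
For every $\delta>0$ there is $C_\delta$ such that, for $\beta\leq\beta_c$ and $0\leq h'\leq h\leq1$,
\begin{align*}
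2\beta\big(E(\beta,h)-E(\beta,h')\big)\leq C_\delta\big(\bar\tau(\beta,h')-\bar\tau(\beta,h)\big)+\delta.
\end{align*}
\end{lemma}

\begin{proof}
Take two independent systems on a cube with the origin removed, with fields $h$ and $h'$. Let $A=U+V$ and $A'=U-V$ be their values of $A_0$. Define
\begin{align*}
\widetilde W(t,t')=tM'(t)M(t')-M(t)\,t'M'(t'),\qquad\widetilde I(u,v)=\widetilde W(u+v,u-v).
\end{align*}
With $\mathcal{Z}=\E[M(A)M(A')]\geq1$, the states on the full cube satisfy
\begin{align*}
\av{\tau(A_0)}_{h'}-\av{\tau(A_0)}_h=\frac{\E I(U,V)}{\mathcal{Z}},\qquad\av{\sigma_0A_0}_h-\av{\sigma_0A_0}_{h'}=\frac{\E\widetilde I(U,V)}{\mathcal{Z}}.
\end{align*}
Both $W$ and $\widetilde W$ are antisymmetric and even in each variable. Hence $I$ and $\widetilde I$ are odd in each variable. Put $\theta_u(s)=\sgn(s)\one_{\{|s|>u\}}$. Then
\begin{align*}
\E I(U,V)=\int_0^\infty\!\!\int_0^\infty I_{uv}(u,v)\,\pi(u,v)\,du\,dv,\qquad\pi(u,v)=\E[\theta_u(U)\theta_v(V)],
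\end{align*}
and likewise for $\widetilde I$. The bounds below justify the use of Fubini's theorem.

We claim that $0\leq\pi\leq Ce^{-c(u^2+v^2)}$, uniformly in the cube and the parameters. By the FKG inequality, an odd nondecreasing function has nonnegative mean in a nonnegative field. Since $\theta_u(U)\geq\theta_u(\beta\sum_{y\sim0}\xi_y)$, and similarly for $V$, Lemma \ref{lem:Two} gives $\pi\geq0$. All spins have second moment at most $\av{\sigma_0^2}_{\beta_c,1}$. Theorem \ref{thm:Stable}, applied with a ghost spin, then gives them uniform Gaussian tails. This proves the claim.

The tail assumption implies that $M$ and its derivatives are $O(e^{\eps t^2})$ for every $\eps>0$. It also excludes Gaussian $\mu$, so $I_{uv}>0$ almost everywhere by Lemma \ref{lem:One}. By dominated convergence, we can choose $C_\delta$ so large that
\begin{align*}
\int_0^\infty\!\!\int_0^\infty\big(\widetilde I_{uv}-C_\delta I_{uv}\big)_+\,Ce^{-c(u^2+v^2)}\,du\,dv\leq\delta.
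\end{align*}
Then $\E\widetilde I\leq C_\delta\E I+\delta$. Divide by $\mathcal{Z}$ and let the cube grow. Finally, $\av{\sigma_0A_0}_{\beta,h}=hm+2\beta E$, and $hm$ is nondecreasing in $h$.
\end{proof}

The next lemma adapts an argument of Lebowitz \cite{Leb77}.

\begin{lemma}\label{lem:Leb}
Suppose $\beta\uparrow\beta_c$, while $h\in[0,1]$ varies so that $E(\beta,h)-E(\beta,0)\to0$. Then $\av{\sigma_0\sigma_{n\mathbf{e}_1}}_{\beta,h}\to G_{\beta_c}(n\mathbf{e}_1)$ for every odd $n\geq1$.
\end{lemma}

\begin{proof}
Take two independent systems on a cube, with fields $h$ and $0$. For neighbors $x,y$, let
\begin{align*}
\Delta=\sigma_x\sigma_y-\sigma_x'\sigma_y'=2(\xi_x\eta_y+\eta_x\xi_y).
\end{align*}
Lemma \ref{lem:Two} gives $\E[\Delta\mid\mathcal{A}]\geq0$. For a monomial $F$, the product $\Phi=F(\sigma)F(\sigma')$ is $\mathcal{A}$-measurable, because $\sigma_z\sigma_z'=\xi_z^2-\eta_z^2$. Cauchy--Schwarz therefore gives
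\begin{align*}
(\E[\Delta\Phi])^2\leq\E[\Delta]\,\E[\Delta\Phi^2]\leq C_F\,\E[\Delta].
\end{align*}
In infinite volume, $\E[\Delta]\leq E(\beta,h)-E(\beta,0)$. We conclude that
\begin{align*}
\av{\sigma_x\sigma_yF}_{\beta,h}\av{F}_{\beta,0}-\av{F}_{\beta,h}\av{\sigma_x\sigma_yF}_{\beta,0}\to0.
\end{align*}
If $F$ has even degree, then $\av{F}_{\beta,0}$ is positive and nondecreasing in $\beta$. So the ratio $\av{F}_{\beta,h}/\av{F}_{\beta,0}$ changes by $o(1)$ when $F$ is multiplied by a pair of neighboring spins. The ratio equals $1$ for $F=1$. Writing $s_i=\sigma_{i\mathbf{e}_1}$, we have
\begin{align*}
s_0s_n\cdot(s_1s_2)\cdots(s_{n-2}s_{n-1})=(s_0s_1)\cdots(s_{n-1}s_n).
\end{align*}
Hence the ratio tends to $1$ for $F=s_0s_n$.
\end{proof}

\subsection{Proof of (a)}
Suppose $m^*:=m^*(\beta_c)>0$. We approach the critical point along the rays
\begin{align*}
(\beta,h)=(\beta_c-\eps,\alpha\eps),\qquad\eps\downarrow0,
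\end{align*}
and write $m_\eps(\alpha)$, $E_\eps(\alpha)$ and $\bar\tau_\eps(\alpha)$ for the values there. Let $C_0=E(\beta_c,1)+m(\beta_c,1)$. For $\alpha\eps\leq1$, the subgradient inequalities give
\begin{align*}
\alpha\eps\,m_\eps(\alpha)&\geq\psi(\beta,\alpha\eps)-\psi(\beta,0)\geq\psi(\beta_c,\alpha\eps)-C_0\eps-\psi(\beta_c,0)\geq\alpha\eps m^*-C_0\eps,\\
\eps E_\eps(\alpha)&\leq\psi(\beta_c,\alpha\eps)-\psi(\beta,\alpha\eps)\leq\psi(\beta_c,0)+C_0\alpha\eps-\psi(\beta,0)\leq\eps E(\beta_c,0)+C_0\alpha\eps.
\end{align*}
Set $K=2C_0/m^*$. For small $\eps$ and $0\leq\alpha\leq K$, we obtain
\begin{align}
m_\eps(K)\geq\tfrac12m^*,\qquad E_\eps(\alpha)\leq E(\beta_c,0)+C_0\alpha.\label{eq:Rays}
\end{align}

Fix $0<\alpha<K$. We claim that
\begin{align}
\bar\tau_\eps(\alpha)-\bar\tau_\eps(K)\to0.\label{eq:Tau}
\end{align}
If not, there is $0<\nu<1$ such that $\bar\tau_\eps(K)\leq\nu\bar\tau_\eps(\alpha)$ along some sequence $\eps\downarrow0$. Both quantities are bounded away from zero, since $A_0$ is bounded in $L_2$. Choose $N$ with $2\nu^NK/\alpha\leq\frac12$. For an integer $L\geq3$, call a set $D=\{z_1,\ldots,z_N\}$ \emph{spaced} if $\norm{z_i}_\infty=iL$ for all $i$.

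We use Newman's covariance inequality \cite{NewmanCLT}. If $f$ and $\tilde f$ have Lipschitz constants $c_x$ and $\tilde c_x$ in the variable $\sigma_x$, then
\begin{align*}
|\Cov(f,\tilde f)|\leq\sum_{x,y}c_x\tilde c_y\Cov(\sigma_x,\sigma_y).
\end{align*}
This follows by applying the FKG inequality to $\sum_xc_x\sigma_x\pm f$ and $\sum_x\tilde c_x\sigma_x\pm\tilde f$. Together with Lemma \ref{lem:Field}, it shows that for spaced $D$,
\begin{align*}
\Big|\Big\langle\prod_{z\in D}\tau(A_z)\Big\rangle_{\beta,h}-\bar\tau(\beta,h)^N\Big|\leq C_N\sup_{\norm{x}_\infty\geq L-2}G_{\beta_c}(x).
\end{align*}
By \eqref{eq:Decay} and \eqref{eq:Product}, we can fix $L$ so that the infinite-volume limit of $\zeta_{K\eps}(\one_D)/\zeta_{\alpha\eps}(\one_D)$ is at most $2\nu^N$. This holds for all spaced $D$ and all $\eps$ in our sequence.

A nearest-neighbor walk $\omega$ from $0$ to a point $y$ with $\norm{y}_\infty>NL$ satisfies $n^\omega\geq\one_D$ for some spaced $D$. In a finite cube, Lemma \ref{lem:Field} therefore gives
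\begin{align*}
\frac{\av{\sigma_0}_{K\eps}}{K\eps}\leq\sum_{\norm{y}_\infty\leq NL}G_{\beta_c}(y)+\max_{D\text{ spaced}}\frac{\zeta_{K\eps}(\one_D)}{\zeta_{\alpha\eps}(\one_D)}\cdot\frac{\av{\sigma_0}_{\alpha\eps}}{\alpha\eps}.
\end{align*}
The maximum is over finitely many sets, so we may let the cube grow. After multiplying by $K\eps$, we get
\begin{align*}
m_\eps(K)\leq O(\eps)+\tfrac12m_\eps(\alpha)\leq O(\eps)+\tfrac12m_\eps(K).
\end{align*}
This contradicts \eqref{eq:Rays} and proves \eqref{eq:Tau}.

Lemma \ref{lem:Energy} and \eqref{eq:Tau} give $E_\eps(K)-E_\eps(\alpha)\to0$. Since $\alpha$ can be arbitrarily small, \eqref{eq:Rays} yields $\limsup E_\eps(K)\leq E(\beta_c,0)$. On the other hand, $E_\eps(K)\geq E_\eps(0)\to E(\beta_c,0)$. Thus Lemma \ref{lem:Leb} applies with $h=K\eps$. For every odd $n$, the Griffiths inequalities give
\begin{align*}
\tfrac14(m^*)^2\leq m_\eps(K)^2\leq\av{\sigma_0\sigma_{n\mathbf{e}_1}}_{\beta,K\eps}\longrightarrow G_{\beta_c}(n\mathbf{e}_1).
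\end{align*}
This contradicts \eqref{eq:Decay}. Hence $m^*(\beta_c)=0$.

\subsection{Proof of (b)}
Normalize $\norm{S}_2=1$, and put $\vartheta=\norm{\nabla a}_2/\norm{a}_2$. Constants below depend only on $\mu$ and $d$. Since $a\geq0$, we have $\norm{a}_2^2\leq1/G_\beta(0)\leq C$. Apply Theorem \ref{thm:Stable}(a) in growing cubes. With $b=G_\beta*a$, H\"older's inequality gives
\begin{align}
0\leq1-\gamma_p^{-p}\norm{S}_p^p\leq Cp^2\big(\norm{b}_\infty^2+\norm{b}_4^4\big).\label{eq:Tree}
\end{align}
We may assume $\vartheta\leq1$, as the claim is otherwise immediate. The infrared bound shows that $b\in\ell_2$ and that
\begin{align*}
\norm{\nabla b}_2^2\leq C\int|k|^2\widehat G_\beta^2|\widehat a|^2\leq C\int\widehat G_\beta|\widehat a|^2\leq C.
\end{align*}
Since $2d/(d-2)\leq10/3$, the Sobolev inequality on $\Z^d$ yields $\norm{b}_{10/3}\leq C$. Consequently $\norm{b}_4^4\leq C\norm{b}_\infty^{2/3}$. For $0<\delta\leq1$, split the Fourier integral for $b$ at $|k|=\delta$ and apply Cauchy--Schwarz:
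\begin{align*}
\norm{b}_\infty\leq C\int\widehat G_\beta|\widehat a|\leq C\Big(\int_{|k|\leq\delta}\widehat G_\beta\Big)^{1/2}+C\delta^{-3}\norm{\nabla a}_2\leq C\big(\delta+\delta^{-3}\vartheta\big).
\end{align*}
Taking $\delta=\vartheta^{1/4}$ bounds the right side of \eqref{eq:Tree} by $Cp^2\vartheta^{1/6}$. For the indicator of a cube of side $L$, we have $\vartheta=O(L^{-1/2})$. The method of moments gives the last assertion.\qed

\section{Closing remarks, real spins and lower dimensions}\label{sec:Closing}

\subsection{Log-concavity for real spins}
Theorem \ref{thm:Closure} suggests the following statement, which would compare all even moments sharply in ferromagnets of concave type.

\begin{conjecture}\label{con:Real}
In every ferromagnet of concave type, $(r_k(S))$ is log-concave whenever the $a_x$ are nonnegative and not all zero.
\end{conjecture}

This holds for $J=0$ by \cite{NO}, and for type-$\mathscr{L}$ spins by \cite{HNT}. Theorem \ref{thm:Gauss} gives the weaker bound $r_{k+1}(S)\leq r_1(S)r_k(S)$. Our planar proof does not transfer, because it is rotation invariance that makes the polynomials $f_x$ homogeneous.

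\subsection{Lower dimensions}
Theorem \ref{thm:Lattice} leaves out $d=2$ in part (a) and $d=4$ in part (b). For the Griffiths--Simon class, Gaussian limits in dimension four were established by Aizenman and Duminil-Copin \cite{ADC}. It is natural to ask whether log-concavity of $(r_k)$ suffices there as well.

\end{document}
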